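\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{mainresult}{Theorem (sketch)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\one}{\mathbf{1}}

\title{Universal Generalized Sampling of Piecewise Analytic Functions}
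\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic generalized sampling selects Fourier coefficients by a rule computed from the reconstruction space. For a discontinuous function that space depends on the edges, which are not known in advance. We construct one nested random family of frequency sets, whose law depends only on the dimension $d$, that needs no such knowledge. We consider uniformly analytic classes of disjoint closed edges whose normals satisfy a non-concentration condition. The condition is automatic for $d=1$ and for contractible curves when $d=2$, and it is generic for $d=3$. With high probability, $O(n^d)$ weighted Fourier coefficients give a near-isometry on the polynomials of degree $n$, on all domains of the class at once. If the jumps are bounded below, $m$ coefficients determine a piecewise analytic function with unknown edges up to an $L^1$ error $\exp(-cm^{1/d})$, and the dependence on the weighted data is Lipschitz with a constant independent of $m$. The exponent $1/d$ is optimal, while low-pass data with polynomial noise amplification cannot give more than $1/(2d)$. For $d\ge3$ a condition on the normals is necessary: for a body of unknown orientation whose Gauss map has exact concentration exponent $\alpha$, polynomially stable sampling of degree $n$ takes $n^{\max\{d,\,2d-2-\alpha\}+o(1)}$ frequencies.
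\end{abstract}

\maketitle

\section{Introduction}

Recovering a discontinuous function from finitely many Fourier coefficients is a basic task in imaging and in spectral methods. If the function is analytic between its discontinuities, piecewise polynomials approximate it exponentially well. One would like to reach this accuracy from the Fourier data without amplifying their errors.

Generalized sampling (GS) \cite{AH} does so by a least-squares fit in a chosen reconstruction space. With the lowest $m$ frequencies, stable recovery of polynomials of degree $n$ on an interval requires $m\gtrsim n^2$, and no stable method converges faster than $\exp(-c\sqrt m)$ \cite{HG,AHS}.

Finotti and Santacesaria \cite{FS} proposed drawing the frequencies at random from the leverage scores of the reconstruction space. The weighted least-squares problem is then well posed with high probability once $m\gtrsim n\log n$, and they derive from this an error of order $\exp(-cm/\log m)$ for analytic functions on an interval. Their sampling \emph{rate} does not depend on the reconstruction space, but their sampling \emph{distribution} does. For an image this is a real obstacle. The right space consists of polynomials on the regions cut out by the edges, and the edges are part of what is being measured. We therefore ask whether a single choice of frequencies can serve all of these spaces at once, and whether it also solves the nonlinear problem of finding the edges.

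The answer depends on the distribution of the normals to the edges. We say that an edge has \emph{Gauss exponent} $\alpha$ if the part of it whose normal lies within $r$ of any given direction has area $O(r^\alpha)$.

\begin{mainresult}
There is a nested random family of sets $\Omega_M\subset\Z^d$, with $m=|\Omega_M|\lesssim M^d$ and with a law depending only on $d$, that has the following property. Let $\cF$ be a class of uniformly piecewise analytic functions on the torus, with disjoint closed analytic edges of Gauss exponent $\alpha>d-2$ and with jumps bounded below. There are explicit weights $w_k\ge0$ on $\Omega_M$, with $\E w_k\le1$, such that with any prescribed probability less than one
\[
\|f_1-f_2\|_{L^1}\le C\Big(\sum_{k\in\Omega_M}w_k|\widehat f_1(k)-\widehat f_2(k)|^2\Big)^{1/2}+C\exp(-cm^{1/d})
\]
for all $f_1,f_2\in\cF$ and all large dyadic $M$. The constants depend only on $\cF$ and on the prescribed probability.
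\end{mainresult}

As in \cite{FS}, the data are measured in the weighted norm of the sampling scheme. In concrete terms, a relative error $\varepsilon$ in each coefficient changes the reconstruction by $O(\varepsilon)$, and an absolute error $\varepsilon$ changes it by $O(m\varepsilon)$, apart from the exponentially small term.

Our contributions are the following.
\begin{itemize}
\item For edges with $\alpha>d-2$, the sets $\Omega_M$ give a \emph{linear} weighted stable sampling rate for polynomials, simultaneously on all domains of a uniformly analytic class, with distortion as small as we wish (Theorem \ref{thm:linear} and Corollary \ref{cor:poly}).
\item For unknown edges we prove the Lipschitz estimate above. When $d\le3$ the same bound holds for the Hausdorff distance between the edges (Theorem \ref{thm:nonlinear}).
\item We show that the exponent $1/d$ and the bandwidth $M^2$ are optimal, the latter up to $M^{o(1)}$. We also show that $d-2$ is the true threshold, and we find the sampling exponent below it (Theorem \ref{thm:lower} and Remark \ref{rem:sharp}).
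\end{itemize}
We do not treat corners or junctions, and we do not give an efficient algorithm for the nonlinear problem.

\subsection{Related Work}

\textit{Stability barriers.} The quadratic rate for Fourier--Legendre reconstruction is due to Hrycak and Gr\"ochenig \cite{HG}. Adcock, Hansen and Shadrin \cite{AHS} proved the barrier for arbitrary methods, following \cite{PTK}, and it was extended to nonuniform sampling sets with bounded gaps in \cite{AGR}. Our sets are much sparser at high frequencies than those, and they carry large weights there. We use the observation of \cite{PTK,AHS} that an exponentially convergent method must be accurate on polynomials.

\textit{Stochastic least squares.} Leverage-score or Christoffel sampling \cite{CM,FS} needs a logarithmic oversampling factor. For \emph{one known} space, spectral sparsification \cite{BSS} removes this factor, so a linear rate on a known domain is not new in itself. The point here is that one set serves an infinite-dimensional family of domains. A distribution that is universal up to logarithms, with a guarantee for each fixed spectral prior on the line, was found in \cite{AKM}. We do not use the cross-term estimate of \cite{FS}. It requires the squared distances from the sampling vectors to the reconstruction space to be summable over the support of the distribution, which fails for the Fourier basis when that support is infinite.

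\textit{Compressed sensing.} Variable-density and multilevel sampling \cite{KW,AHPR,KL} give nonadaptive guarantees for images, with logarithmic oversampling and, for piecewise smooth images, algebraic rates. Our building block is the multicoset sampling of Feng and Bresler \cite{FB}, see also \cite{ME,OU}, combined with the restricted isometry property of random Fourier matrices \cite{RV,FR}. We apply it on each piece of an angular decomposition of the type used in \cite{SSS}. Tangential Bernstein inequalities like those in our appendix are known in greater generality \cite{DP}.

\textit{Unknown edges.} Algebraic methods recover edges of finite smoothness at algebraic rates \cite{Ba,LYB}. Piecewise constant images with bandlimited edges form a finite-dimensional model, studied in \cite{OBJ}. Lipschitz stability from finitely many measurements on finite-dimensional manifolds is developed in \cite{AAS}. We know of no earlier result for unknown edges that combines the optimal exponential order with a stability constant independent of $m$.

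\subsection{Structure of the Paper}
Section \ref{sec:setup} defines the function classes and the sampling scheme. Section \ref{sec:main} states the main results, and Section \ref{sec:app} applies them to reconstruction from noisy data. The proofs are in Section \ref{sec:proofs}, with technical lemmas in Appendix \ref{sec:appendix}. Section \ref{sec:concl} lists open questions.

\section{Setup}\label{sec:setup}

We identify $\T^d=\R^d/\Z^d$ with $[-\frac12,\frac12)^d$ and write $\widehat f(k)=\int f(x)e^{-2\pi ik\cdot x}dx$. Functions are complex valued. The $L^2$ norm is $\|\cdot\|$, and $\Pi_K$ is the projection onto the frequencies $|k|\le K$. A number is \emph{dyadic} if it is a power of two. The Hausdorff distance is $d_H$.

\subsection{Piecewise Analytic Functions}

\begin{definition}
Let $R\ge1$. A nonempty compact analytic hypersurface $\Gamma\subset\T^d$, possibly disconnected, belongs to $\cG_R$ if on the tube $\{\dist(\cdot,\Gamma)<1/R\}$ there is a smooth real function $\phi$ with
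\[
|\phi|=\dist(\cdot,\Gamma),\qquad |\partial^\beta\phi|\le R^{|\beta|+1}\beta!\quad\text{for all }\beta.
\]
We write $\nu=\nabla\phi$ for the unit normal. For $0\le\alpha\le d-1$, we say $\Gamma\in\cG_{R,\alpha}$ if in addition
\begin{equation}\label{gauss}
\area\{x\in\Gamma:|\nu(x)-\omega|\le r\}\le Rr^\alpha\qquad(\omega\in S^{d-1},\ 0<r\le1).
\end{equation}
For $d=1$ an edge is a finite set, and area is counting measure.
\end{definition}

Every two-sided compact analytic hypersurface lies in $\cG_{R,0}$ for some $R$. For a function $g$ that is smooth off $\Gamma$, put
\[
[g]_{\Gamma,R}:=\sup_\beta\,\sup_{x\notin\Gamma}\frac{|\partial^\beta g(x)|}{R^{|\beta|}\beta!}.
\]

\begin{definition}
The class $\cF_{R,\alpha}$ consists of all $f$ for which there is $\Gamma_f\in\cG_{R,\alpha}$ such that $[f]_{\Gamma_f,R}\le R$ and the two one-sided limits of $f$ differ by at least $1/R$ in modulus at each point of $\Gamma_f$.
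\end{definition}

The number, topology and position of the components of $\Gamma_f$ are not prescribed.

\subsection{The Sampling Scheme}

Fix $\kappa\in[d,2d]$. The main case is $\kappa=d$. For each $\ell\ge1$, draw
\[
q_\ell:=\lceil2^{\kappa\ell}\ell^{-2}\rceil
\]
independent uniform residues $a_{\ell,1},\dots,a_{\ell,q_\ell}\in(\Z/4^\ell\Z)^d$, and let
\[
\mu_\ell(k):=\frac{4^{d\ell}}{q_\ell}\,\#\{i:k\equiv a_{\ell,i}\bmod 4^\ell\}.
\]
Thus $\E\mu_\ell(k)=1$. The draw is made once. For $M\ge1$ we sample on
\[
\Omega_M:=\{|k|\le M\}\cup\bigcup_{2\le2^\ell\le M}\{k:|k|\le2^\ell M,\ \mu_\ell(k)>0\}.
\]
These sets increase to $\Z^d$, so they amount to a reordering of the Fourier basis. They lie in $\{|k|\le M^2\}$. Each residue class at level $\ell$ contributes at most $(3M/2^\ell)^d$ points, so for every draw
\begin{equation}\label{count}
m:=|\Omega_M|\le(3M)^d+3^dM^\kappa\sum_{\ell\ge1}(\ell^{-2}+2^{-\ell})\le4\cdot3^dM^\kappa .
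\end{equation}

To define the weights, fix smooth radial functions $0\le\Theta,\Psi\le1$ such that $\Theta=1$ on $\{|\xi|\le\frac12\}$, $\Theta=0$ on $\{|\xi|\ge1\}$, and $\Psi(\xi)^2=\Theta(\xi)-\Theta(2\xi)$. Given a dyadic \emph{oversampling factor} $\lambda$ and a dyadic \emph{resolution} $n$, put $M:=\lambda n$, $N:=\lambda n^2$, and
\[
w_k:=\Theta\Big(\frac kM\Big)+\sum_{\lambda<2^\ell\le M}\Psi\Big(\frac k{2^\ell n}\Big)^2\mu_\ell(k),\qquad \|\eta\|_w^2:=\sum_kw_k|\eta_k|^2 .
\]
The weights vanish off $\Omega_M$ and for $|k|\ge N$. Moreover
\begin{equation}\label{weights}
w_k=1\ \text{ for }|k|\le M/2,\qquad \E w_k=\Theta(k/N)\le1,\qquad \sum_kw_k\le3(3M^2)^d .
\end{equation}
The second relation is a telescoping sum. The third follows from $\sum_{|k|\le2^\ell n}\mu_\ell(k)\le(2^{\ell+1}n+4^\ell)^d\le(3\cdot2^\ell M)^d$.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass}
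The parameters satisfy $d\le\kappa\le2d$ and $\kappa>2d-2-\alpha$.
\end{assumption}

For $\kappa=d$ this says $\alpha>d-2$. For $\kappa>2d-2$ it allows $\alpha=0$, and so places no restriction on the normals. Constants may depend on $d,R,\alpha,\kappa$ and on the fixed cutoff functions.

\subsection{A Universal Sampling Rate}

\begin{theorem}\label{thm:linear}
Under Assumption \ref{ass}, for every $\delta\in(0,1)$ there is $\lambda_0$ such that for every dyadic $\lambda\ge\lambda_0$ there is $n_0$ with the following property. With probability at least $1-\lambda^{-2}$, the inequality
\[
\big|\,\|\widehat g\|_w-\|g\|\,\big|\le\delta\big(\|g\|+e^{-n}[g]_{\Gamma,R}\big)
\]
holds for all dyadic $n\ge n_0$, all $\Gamma\in\cG_{R,\alpha}$ and all $g$ with $[g]_{\Gamma,R}<\infty$.
\end{theorem}

We call $D\subset(-\frac12,\frac12)^d$ a \emph{domain with edge $\Gamma$} if it is a nonempty union of components of $\T^d\setminus\Gamma$.

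\begin{corollary}\label{cor:poly}
There is $c=c(d,R)>0$ such that, on the event of Theorem \ref{thm:linear} and for large dyadic $n$,
\[
(1-2\delta)\|p\|_{L^2(D)}\le\|\widehat{p\one_D}\|_w\le(1+2\delta)\|p\|_{L^2(D)}
\]
for every domain $D$ with edge in $\cG_{R,\alpha}$ and every polynomial $p$ of degree at most $cn$.
\end{corollary}

For $\kappa=d$ and fixed $\lambda$, the number of samples is at most a constant times the dimension of this polynomial space.

\smallskip
\textit{Proof Strategy.} Consider a piecewise polynomial of degree $n$, and its part at frequencies $|k|\approx nt$ near a direction $\omega$. This part is concentrated within about $t^{-2}$ of the edge, at points where the normal is within about $t^{-1}$ of $\pm\omega$. By \eqref{gauss}, that region has volume about $t^{-2-\alpha}$. A random pattern of period $t^2$ samples every union of grid cubes of side $t^{-2}$ whose volume is below the density of the pattern by a power of $\log t$. The logarithms thus involve $t$ and not $n$. When $2+\alpha>d$ they are absorbed by the summable density $t^{-d}(\log t)^{-2}$.

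\subsection{Unknown Edges}

\begin{theorem}\label{thm:nonlinear}
Under Assumption \ref{ass}, there is $\lambda_0$ such that for every dyadic $\lambda\ge\lambda_0$ there are $C$ and $n_0$ with the following property. With probability at least $1-\lambda^{-2}$, for all dyadic $n\ge n_0$ and all $f_1,f_2\in\cF_{R,\alpha}$,
\begin{align*}
\|f_1-f_2\|_{L^1}&\le C\big(\|\widehat f_1-\widehat f_2\|_w+e^{-n}\big),\\
d_H(\Gamma_{f_1},\Gamma_{f_2})&\le Cn^{\max\{0,d-3\}/2}\big(\|\widehat f_1-\widehat f_2\|_w+e^{-n}\big).
\end{align*}
\end{theorem}

\textit{Proof Strategy.} To first order, moving an edge adds a measure carried by it. We prove the sampling inequality for piecewise analytic functions together with such measures. The linearization error is quadratic, with a constant that is polynomial in $n$, so it can be absorbed if the two functions are polynomially close. If they are not, we work at a resolution that is logarithmic in their distance. All the frequencies needed at that resolution lie in the fully sampled ball.

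\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item Suppose that $\cF_{R,\alpha}$ contains some $f_0$ with $[f_0]_{\Gamma_{f_0},R}\le R/2$. For any $m\ge1$ linear functionals there are $f_1,f_2\in\cF_{R,\alpha}$ on which they all agree and for which $\|f_1-f_2\|_{L^1}\ge\exp(-C_dm^{1/d})$.
\item Let $D$ be a nonempty open set with analytic boundary, lying on one side of its boundary, with $\overline D\subset\{|x|<\frac12\}$. Fix $b_0,\tau>0$ and let $n$ be large. Suppose that a finite set $S\subset\Z^d$ satisfies
\begin{equation}\label{hyp}
\|p\|_{L^1(OD)}\le n^{b_0}\max_{k\in S}|\widehat{p\one_{OD}}(k)|
\end{equation}
for all rotations $O$ and all polynomials $p$ of degree at most $n$. Then $\max_{k\in S}|k|\ge n^{2-\tau}$. Suppose in addition that $d\ge2$ and that, for some $c_0>0$,
\begin{equation}\label{gausslower}
\sup_\omega\ \area\{x\in\partial D:|\nu(x)-\omega|\le r\}\ge c_0r^\alpha\quad\text{for all small }r.
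\end{equation}
Then $|S|\ge n^{2d-2-\alpha-\tau}$.
\item The conclusions of (b) also hold if \eqref{hyp} is replaced by
\[
\|f_1-f_2\|_{L^1}\le n^{b_0}\Big(\max_{k\in S}|\widehat f_1(k)-\widehat f_2(k)|+e^{-n}\Big)\quad\text{for all }f_1,f_2\in\cF_{R,\alpha},
\]
provided that $R\ge3$ and all rotations of $\partial D$ belong to $\cG_{R,\alpha}$.
\end{enumerate}
\end{theorem}

In particular, a low-pass set $\{|k|\le K\}$ needs $n^{2d-o(1)}$ samples to give accuracy $e^{-n}$ with polynomial noise amplification.

\section{Application: reconstruction of piecewise analytic images}\label{sec:app}

The next proposition shows which edges are covered by the case $\kappa=d$.

\begin{prop}\label{prop:edges}
\begin{enumerate}[(i)]
\item If $d=1$, every finite nonempty set lies in some $\cG_{R,0}$, and $0>d-2$.
\item If $d=2$, for every $R$ there are $R_1$ and $\alpha>0$ such that every $\Gamma\in\cG_R$ with contractible components lies in $\cG_{R_1,\alpha}$.
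\item An edge with nowhere vanishing Gauss--Kronecker curvature lies in some $\cG_{R,d-1}$.
\item If $d=3$, an edge whose Gauss map has only fold and cusp singularities lies in some $\cG_{R,4/3}$.
\item For integers $d,q\ge2$, a small dilate of $\{|x'|^{2q}+x_d^2=1\}$, where $x'\in\R^{d-1}$, satisfies both \eqref{gauss} (for large $R$) and \eqref{gausslower} with $\alpha=(d-1)/(2q-1)$.
\end{enumerate}
\end{prop}

The hypothesis in (iv) holds for generic surfaces \cite{BW}.

\begin{corollary}\label{cor:recovery}
Let $\kappa=d$ and $\alpha>d-2$. For $\lambda$ large and fixed, the following holds with probability at least $1-\lambda^{-2}$, for all large dyadic $n$. Let $f\in\cF_{R,\alpha}$, and let $\mathbf y=\widehat f+\eta$ be given on $\Omega_M$. If $\tilde f\in\cF_{R,\alpha}$ minimizes $h\mapsto\|\widehat h-\mathbf y\|_w$ over the class to within $e^{-n}$, then
\[
\|f-\tilde f\|_{L^1}\le C\|\eta\|_w+C\exp(-cm^{1/d}).
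\]
For $d\le3$ the same bound holds for $d_H(\Gamma_f,\Gamma_{\tilde f})$. Moreover, $\|\eta\|_w\le C\varepsilon$ if $|\eta_k|\le\varepsilon|\widehat f(k)|$ for all $k$, and $\|\eta\|_w\le Cm\varepsilon$ if $|\eta_k|\le\varepsilon$ for all $k$.
\end{corollary}

\begin{remark}[Known domain]
If $D$ is known, the reconstruction is linear. Take $\delta=\frac14$ in Corollary \ref{cor:poly}, and let $P$ be the orthogonal projection onto the polynomials of degree at most $cn$ on $D$. For any $f\in L^2$, the weighted least-squares fit $\tilde f$ in this space satisfies
\[
\|f-\tilde f\|\le\|f-Pf\|+2\|\widehat{f-Pf}\|_w+2\|\eta\|_w .
\]
By \eqref{weights}, $\|\widehat{f-Pf}\|_w$ is at most $\|f-Pf\|$ in root mean square and at most $CM^d\|f-Pf\|$ always. For $d=\kappa=1$ and $D=(-\frac12,\frac12)$ this is the Fourier--Legendre problem of \cite{FS}. The error for $f$ analytic on $\overline D$ is then $O(e^{-cm})+2\|\eta\|_w$.
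\end{remark}

\begin{remark}[The exact exponent]\label{rem:sharp}
Suppose that $\partial D$ satisfies both \eqref{gauss} and \eqref{gausslower}. Corollary \ref{cor:poly}, \eqref{count} and \eqref{weights} give sets satisfying \eqref{hyp} with $b_0=d+1$ and of size $O(n^\kappa)$, for every $\kappa$ allowed by Assumption \ref{ass}. Theorem \ref{thm:lower}(b) and a dimension count give the converse. So for $b_0\ge d+1$ the smallest set satisfying \eqref{hyp} has
\[
n^{\max\{d,\ 2d-2-\alpha\}+o(1)}
\]
elements. For a dilate of $\{(x_1^2+x_2^2)^2+x_3^2<1\}$ the exponent is $10/3$. Hence no universal linear rate exists even for the rotations of this single convex body.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Charts and Layered Functions}\label{sec:charts}

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For small $h$, we extend $\chi(\phi/h)$ by zero outside the tube.

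Let $\Gamma\in\cG_{R,\alpha}$ and $x_0\in\Gamma$. Use orthonormal coordinates $(z,s)\in\R^{d-1}\times\R$ centered at $x_0$, with the $s$-axis along $\nu(x_0)$. By the analytic implicit function theorem, $\Gamma$ is locally a graph $s=\gamma(z)$ with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Put $y=s-\gamma(z)$. There is $\rho=\rho(d,R)$ such that on $\{|z|_\infty\le2\rho,\ |y|\le2\rho\}$ we have $|\partial^\beta\gamma|\le C^{|\beta|+1}\beta!$ and
\[
\phi=y\,a(z,y),\qquad \tfrac12\le a\le2,\qquad|\partial^\beta a|\le C_\beta .
\]
We call this the \emph{chart at $x_0$}. For $d=1$ there is no variable $z$. A function or distribution $H$, written in the variables $(z,y)$, is denoted by $H^\flat$. If $dS$ is surface measure on $\Gamma$, we define $\sigma^\flat$ by $(\sigma\,dS)^\flat=\sigma^\flat(z)\delta_0(y)$.

Fix $R'\ge R$. A \emph{layered function with bound $B$} is a measure $G=g+\sigma\,dS$ such that $[g]_{\Gamma,R'}\le B$ and $|\partial^\beta\sigma^\flat|\le B(R')^{|\beta|}\beta!$ in every chart. For $n\ge\lambda\ge1$ and $N=\lambda n^2$, set
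\[
A_0:=\|g\|+\sqrt N\,\|\sigma\|,\qquad A:=A_0+e^{-n}B,
\]
where $\|\sigma\|$ is the norm in $L^2(\Gamma)$.

Lemma \ref{lem:bernstein} gives the following bounds, for $0<h\le1$ and $K\ge1$. Derivatives of $g$ are taken off $\Gamma$, and the norms in \eqref{B2} are over the half-size chart $|z|_\infty,|y|\le\rho$.
\begin{gather}
\|\dist(\cdot,\Gamma)^{|\beta|/2}\partial^\beta g\|\le C_\beta n^{|\beta|}A,\label{B1}\\
\|\partial_z^\beta g^\flat\|+\sqrt N\|\partial_z^\beta\sigma^\flat\|\le C_\beta n^{|\beta|}A,\label{B2}\\
\|g\|_{L^2(\dist(\cdot,\Gamma)\le h)}\le Cn\sqrt h\,A,\qquad\|(I-\Pi_K)g\|\le CnK^{-1/2}A.\label{B3}
\end{gather}
We also use the trace inequality $\|u\|_{L^2(\Gamma)}^2\le C\|u\|(\|u\|+\|\nabla u\|)$. Applied to trigonometric polynomials and dualized, it gives
\begin{equation}\label{trace}
\|\Pi_K(\varsigma\,dS)\|\le C\sqrt K\|\varsigma\|\qquad(\varsigma\in L^2(\Gamma),\ K\ge1).
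\end{equation}
Until the end of Section \ref{sec:lin}, constants may depend on $R'$ but not on $\lambda$, $n$, $\Gamma$ or $G$. We write $O(t^{-\infty})$ for a quantity bounded by $C_bt^{-b}$ for every $b$.

\subsection{Periodic Patterns}

We use the following case of the restricted isometry theorem for bounded orthonormal systems.

\begin{theorem}[{\cite[Theorem 12.31]{FR}}]\label{thm:rip}
Let $P\ge3$ and $\delta\in(0,1)$, and let $a_1,\dots,a_q$ be independent and uniform in $(\Z/P\Z)^d$. Suppose that $q\ge C\delta^{-2}s\log^4(P^d)$, where $C$ is universal. Then with probability at least $1-P^{-d}$, every vector $v$ indexed by $(\Z/P\Z)^d$ with at most $s$ nonzero entries satisfies
\[
\Big|\frac1q\sum_{i=1}^q\Big|\sum_jv_je^{-2\pi\mathrm i\,a_i\cdot j/P}\Big|^2-|v|^2\Big|\le\delta|v|^2 .
\]
\end{theorem}

Put $s_\ell:=\lceil2^{\kappa\ell}\ell^{-9}\rceil$. Let $\cE_\lambda$ be the event that the conclusion of Theorem \ref{thm:rip} holds with $P=4^\ell$, $s=s_\ell$ and $\delta=1/\ell$ at every level with $2^\ell>\lambda$. The theorem requires $q_\ell\ge C2^{\kappa\ell}\ell^{-3}$, which is true for large $\ell$. Hence for large $\lambda$ the event $\cE_\lambda$ has probability at least $1-\sum_{2^\ell>\lambda}4^{-\ell}\ge1-\lambda^{-2}$. This is the event in all our theorems.

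\begin{lemma}\label{lem:coset}
Assume $\cE_\lambda$ and $2^\ell>\lambda$. If $u\in L^2(\T^d)$ is supported in at most $s_\ell$ cubes of the grid of side $4^{-\ell}$, then
\[
\Big|\sum_k(\mu_\ell(k)-1)|\widehat u(k)|^2\Big|\le\ell^{-1}\|u\|^2 .
\]
\end{lemma}
\begin{proof}
Let $P=4^\ell$. Parseval's identity on $[0,1/P)^d$ gives, for each residue $a$,
\[
\sum_{k\equiv a}|\widehat u(k)|^2=P^{-d}\int_{[0,1/P)^d}\Big|\sum_ju(x+j/P)e^{-2\pi ia\cdot j/P}\Big|^2dx .
\]
For almost every $x$, the vector $(u(x+j/P))_j$ has at most $s_\ell$ nonzero entries. Apply the defining inequality of $\cE_\lambda$ to it and integrate in $x$.
\end{proof}

\subsection{Localization in Space and Frequency}

By Assumption \ref{ass} we can fix $\theta\in(0,\frac14)$ with
\begin{equation}\label{theta}
2d-(1-2\theta)(2+\alpha)<\kappa .
\end{equation}
Let $\lambda$ be large and $n\ge\lambda^{1/\theta}$. For a level $t=2^\ell$ with $\lambda<t\le\lambda n$, put
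\[
K:=nt\le N,\qquad r:=t^{-1+\theta},\qquad r_1:=t^\theta r .
\]
Then
\begin{equation}\label{scales}
Kr=nt^\theta,\qquad Kr^2=nt^{-1+2\theta}\ge t^\theta .
\end{equation}
The last inequality is clear if $t\le n$. If $t>n$, it follows from $t^\theta\ge\lambda\ge t/n$.

Choose a maximal $r$-separated set of directions $\omega\in S^{d-1}$. It has $O(r^{1-d})$ elements. Choose smooth real functions $\zeta_\omega$ on the sphere with $\sum_\omega\zeta_\omega^2=1$, supported within $2r$ of $\omega$, and with derivatives of order $j$ bounded by $C_jr^{-j}$. Put
\[
\psi_\omega(\xi):=\Psi(\xi/K)\,\zeta_\omega(\xi/|\xi|),
\]
and let $\check\psi_\omega$ be its inverse Fourier transform on $\R^d$. Thus $\check\psi_\omega*G$ has Fourier coefficients $\psi_\omega(k)\widehat G(k)$, and they vanish unless $K/4\le|k|\le K$.

In the variables $\xi=K(\xi_1\omega+r\xi')$, with $\xi'\perp\omega$, the function $\psi_\omega$ has bounded support and bounded derivatives of every order. Therefore, for every $b$,
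\begin{equation}\label{kernel}
|\check\psi_\omega(v)|\le C_bK^d\big(1+K|v\cdot\omega|+Kr|v|\big)^{-b}.
\end{equation}

\begin{prop}\label{prop:local}
Let $G$ be a layered function. For every $\omega$ there is $u_\omega\in L^2(\T^d)$, supported in at most $s_\ell$ grid cubes of side $4^{-\ell}$, such that
\[
\|\check\psi_\omega*G-u_\omega\|=O(t^{-\infty})A .
\]
\end{prop}
\begin{proof}
\textit{Step 1: the part away from the edge.} Let $g_0=(1-\chi(\phi/r^2))g$. On its support, $\dist(\cdot,\Gamma)\ge r^2$. By Leibniz's rule, \eqref{B1} and \eqref{scales},
\[
\|\partial^\beta g_0\|\le C_\beta(n/r+r^{-2})^{|\beta|}A\le C_\beta(Kt^{-\theta})^{|\beta|}A .
\]
Since $|k|\ge K/4$ on the support of $\psi_\omega$, we get $\|\check\psi_\omega*g_0\|=O(t^{-\infty})A$.

\textit{Step 2: pieces of the edge with the wrong normal.} Let $\{x_i\}$ be a maximal $r$-separated subset of $\Gamma$. It has $O(r^{1-d})$ elements. Choose smooth $\chi_i\ge0$, supported in $B(x_i,3r)$ and with derivatives of order $j$ bounded by $C_jr^{-j}$, such that $\sum\chi_i\le1$ with equality on $\{\dist(\cdot,\Gamma)\le r\}$. Then
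\[
G=g_0+\sum_iG_i,\qquad G_i:=\chi_i\,\chi(\phi/r^2)\,G .
\]
Work in the chart at $x_i$. Since $\phi=ya$ and $|y|\le4r^2$ on the support of $G_i$, the derivative $\partial_z^\beta$ of the cutoff $\chi_i\chi(\phi/r^2)$ is $O(r^{-|\beta|})$. By \eqref{B2}, we may therefore write $\partial_z^\beta G_i^\flat=g_\beta+\varsigma_\beta\delta_0(y)$ with
\[
\|g_\beta\|+\sqrt N\|\varsigma_\beta\|\le C_\beta(n+r^{-1})^{|\beta|}A\le C_\beta(Kr)^{|\beta|}A .
\]
Apply Lemma \ref{lem:plate} with radius $3r$, for which $\Lambda\le CKr$ by \eqref{scales}. Estimate each term on its right side by \eqref{trace}, using $K\le N$. If $k'$ is the component of $k$ orthogonal to $\nu(x_i)$, we obtain for every $j$
\[
\sum_{|k|\le K}|k'|^{2j}|\widehat G_i(k)|^2\le C_j(Kr)^{2j}A^2 .
\]
Call $i$ \emph{aligned} if $\min_\pm|\nu(x_i)\pm\omega|\le r_1$. For $d=1$ every $i$ is aligned. If $i$ is not aligned, then $|k'|\ge cKr_1=cKrt^\theta$ on the support of $\psi_\omega$. Hence $\|\check\psi_\omega*G_i\|=O(t^{-\infty})A$, and the same bound holds for the sum over all such $i$.

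\textit{Step 3: the aligned pieces.} Let $H$ be the sum of the aligned $G_i$. It has the form $g_1+\varsigma\,dS$ with $\|g_1\|+\sqrt K\|\varsigma\|\le A$. Put
\[
T:=\{v\in\R^d:|v\cdot\omega|\le r^2,\ |v|\le r\},\qquad u_\omega:=(\check\psi_\omega\one_T)*H .
\]
Off $T$ we have $K|v\cdot\omega|+Kr|v|\ge Kr^2\ge t^\theta$. Since $r^{-1}\le t$, \eqref{kernel} gives
\[
|\check\psi_\omega(v)|\le O(t^{-\infty})\,K^d(1+K|v|)^{-d-1}\qquad(v\notin T).
\]
The periodization of $K^d(1+K|v|)^{-d-1}$ has integral $O(1)$ over $\T^d$ and integral $O(K)$ over any translate of $\Gamma$. Young's inequality for $g_1$ and Schur's test for $\varsigma\,dS$ now give $\|\check\psi_\omega*H-u_\omega\|=O(t^{-\infty})A$.

It remains to count cubes. Let $x$ belong to a cube of side $t^{-2}\le r^2$ that meets the support of $u_\omega$. Then $x=x'+v+O(r^2)$, where $v\in T$ and $x'$ is in the support of an aligned $G_i$. On $B(x_i,Cr)$ we have $\min_\pm|\nabla\phi\pm\omega|\le Cr_1$, so $|\nabla\phi\cdot v|\le r^2+Cr_1r$ there. Thus
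\[
|\phi(x)|\le Cr_1^2,\qquad\min_\pm|\nabla\phi(x)\pm\omega|\le Cr_1 .
\]
By \eqref{gauss}, the set of such $x$ has volume at most $Cr_1^{2+\alpha}$. The number of cubes is therefore at most $Ct^{2d-(1-2\theta)(2+\alpha)}$. By \eqref{theta}, this is at most $s_\ell$ when $\lambda$ is large.
\end{proof}

\subsection{Proof of the Universal Sampling Rate}\label{sec:lin}

\begin{prop}\label{prop:quad}
Let $\lambda$ be large and $n\ge\lambda^{1/\theta}$, both dyadic. On $\cE_\lambda$, every layered function satisfies
\[
\Big|\,\|\widehat G\|_w^2-\sum_k\Theta(k/N)|\widehat G(k)|^2\Big|\le\frac{C}{\log\lambda}A^2 .
\]
\end{prop}
\begin{proof}
Write $U_{\ell,\omega}=\check\psi_\omega*G$ for the pieces at level $\ell$. The expression inside the absolute value equals
\[
\sum_{\lambda<2^\ell\le M}\ \sum_\omega\ \sum_k(\mu_\ell(k)-1)|\widehat U_{\ell,\omega}(k)|^2 .
\]
By \eqref{trace}, $\sum_{\ell,\omega}\|U_{\ell,\omega}\|^2\le\|\Pi_NG\|^2\le CA^2$. Since $|\mu_\ell-1|\le t^{2d}$, replacing $U_{\ell,\omega}$ by the function $u_\omega$ of Proposition \ref{prop:local} changes the innermost sum by $O(t^{-\infty})A^2$. Lemma \ref{lem:coset} then bounds that sum in modulus by
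\[
\ell^{-1}\|U_{\ell,\omega}\|^2+O(t^{-\infty})A^2 .
\]
There are $O(t^{d-1})$ directions at level $\ell$. Summing over $\omega$ and over $\ell>\log_2\lambda$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Take $R'=R$, $\sigma=0$ and $B=[g]_{\Gamma,R}$. By \eqref{B3},
\[
0\le\|g\|^2-\sum_k\Theta(k/N)|\widehat g(k)|^2\le\|(I-\Pi_{N/2})g\|^2\le C\lambda^{-1}A^2 .
\]
With Proposition \ref{prop:quad} this gives $|\|\widehat g\|_w^2-\|g\|^2|\le\delta^2A^2$ for large $\lambda$. Finally, $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
The domain $D$ contains a cube of side at least $c(d,R)$. Expand a polynomial $p$ of degree at most $j$ in tensor Legendre polynomials on this cube. This shows that $|p|\le C^{j+1}\|p\|_{L^1(D)}$ on the complex polydisc of radius $2$ about the origin. By Cauchy's estimates,
\begin{equation}\label{growth}
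[p\one_D]_{\Gamma,R}\le C^{j+1}\|p\|_{L^1(D)} .
\end{equation}
For $j\le cn$ and $n$ large, the right side is at most $e^n\|p\|_{L^2(D)}$. Apply Theorem \ref{thm:linear}.
\end{proof}

For unknown edges we also need to know that $g$ and $\sigma\,dS$ cannot cancel at frequencies below $N/2$.

\begin{prop}\label{prop:lowpass}
If $\lambda$ is large and $n\ge\lambda$ is any integer, every layered function satisfies
\begin{equation}\label{low}
A_0\le C\big(\|\Pi_{N/2}G\|+e^{-n}B\big).
\end{equation}
If moreover $\lambda$ and $n\ge\lambda^{1/\theta}$ are dyadic, then on $\cE_\lambda$
\begin{equation}\label{sampled}
A_0\le C\big(\|\widehat G\|_w+e^{-n}B\big).
\end{equation}
\end{prop}
\begin{proof}
Let $X=\|\Pi_{N/2}G\|$. Take $1\le L\le\lambda^{1/4}$ and $h=L/N$, so that $hn\le1$. Define
\[
u(x):=\chi(\phi(x)/h)\,\sigma(x-\phi(x)\nabla\phi(x)),
\]
which equals $\sigma$ on $\Gamma$. Using \eqref{B2} for the tangential gradient of $\sigma$, we have
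\[
\|u\|\le C\sqrt h\|\sigma\|\le C\sqrt L\,A/N,\qquad
\|\nabla u\|\le C(h^{-1/2}+nh^{1/2})A/\sqrt N\le CL^{-1/2}A .
\]
Now $\|\sigma\|^2=\langle G,u\rangle-\langle g,u\rangle$. By \eqref{B3},
\[
|\langle g,u\rangle|\le Cn\sqrt h\,A\|u\|\le CL\lambda^{-1/2}A^2/N .
\]
For $K\ge N$, \eqref{trace} gives $\|\Pi_KG\|\le C\sqrt{K/N}\,A$. Splitting the frequencies dyadically,
\[
|\langle G,u\rangle|\le X\|u\|+C\sum_{K=N,2N,4N,\dots}\sqrt{K/N}\,A\,\frac{\|\nabla u\|}K\le\frac CN\big(\sqrt L\,XA+L^{-1/2}A^2\big).
\]
These estimates bound $N\|\sigma\|^2$. In addition, \eqref{B3} and \eqref{trace} give
\[
\|g\|\le X+C\sqrt N\|\sigma\|+C\lambda^{-1/2}A .
\]
Altogether,
\[
A_0^2\le CX^2+C\sqrt L\,XA+C\big(L^{-1/2}+L\lambda^{-1/2}\big)A^2 .
\]
Fix $L$ large, and then take $\lambda$ large. We obtain $A_0^2\le CX^2+A^2/4$, which implies \eqref{low}.

Proposition \ref{prop:quad} gives $X\le\|\widehat G\|_w+C(\log\lambda)^{-1/2}A$. Insert this in \eqref{low} and absorb the last term for large $\lambda$. This proves \eqref{sampled}.
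\end{proof}

\subsection{Proofs for Unknown Edges}

\begin{lemma}\label{lem:linearize}
There are $R'$, $C$ and $\varepsilon_0>0$, depending only on $d$ and $R$, with the following property. Let $f_1,f_2\in\cF_{R,\alpha}$ satisfy $\|f_1-f_2\|\le\varepsilon_0$. Then there is a layered function $G=g+\sigma\,dS$ on $\Gamma=\Gamma_{f_1}$, with bound $B\le C$, such that $Z:=\|g\|+\|\sigma\|$ satisfies
\begin{gather*}
Z\le C\|f_1-f_2\|^{1/d},\qquad\|f_1-f_2\|_{L^1}\le CZ,\qquad d_H(\Gamma_{f_1},\Gamma_{f_2})\le C\|\sigma\|_\infty,\\
|\widehat f_1(k)-\widehat f_2(k)-\widehat G(k)|\le C(1+|k|)Z^2\qquad(k\in\Z^d).
\end{gather*}
\end{lemma}
\begin{proof}
Suppose that a point $x$ of one edge is at distance at least $h$ from the other edge, with $h$ small. On $B(x,h)$, one of the two functions oscillates by $O(h)$. The other is within $O(h)$ of two values that differ by at least $1/R$, on two sets of volume at least $ch^d$. Hence $\|f_1-f_2\|^2\ge ch^d$. For small $\varepsilon_0$ it follows that
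\[
h:=d_H(\Gamma_{f_1},\Gamma_{f_2})\le C\|f_1-f_2\|^{2/d}.
\]

Let $\phi_2$ be the signed distance to $\Gamma_{f_2}$. On $\Gamma$ we have $|\phi_2|\le h$. Its second derivatives are bounded, so its tangential gradient there is $O(\sqrt h)$. Since $|\nabla\phi_2|=1$, we get $|\nu\cdot\nabla\phi_2|\ge\frac12$ in a tube of fixed width around $\Gamma$. Each normal segment of this tube therefore contains exactly one zero of $\phi_2$, and
\[
\Gamma_{f_2}=\{x+\tau(x)\nu(x):x\in\Gamma\},\qquad|\tau|\le2h .
\]
By the analytic implicit function theorem, $\tau$ satisfies analytic bounds depending only on $d$ and $R$.

Use normal coordinates $x+y\nu(x)$ in the tube. The restrictions of $f_2$ to $\{y>\tau\}$ and $\{y<\tau\}$ have Taylor series with a fixed radius of convergence. They thus extend to analytic functions $f_2^+$ and $f_2^-$, with uniform bounds, on a tube of fixed width. For small $h$, the difference $J=f_2^+-f_2^-$ satisfies $1/(2R)\le|J|\le C$ on $\Gamma$.

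Let $f_2^*$ equal $f_2^\pm$ on the part $\{\pm y>0\}$ of this tube, and $f_2$ elsewhere. It differs from $f_2$ only in the strip between the two edges. Put
\[
g:=f_1-f_2^*,\qquad\sigma:=J\tau .
\]
Then $G=g+\sigma\,dS$ is layered with $R'$ and $B$ as claimed, and $|\sigma|\asymp|\tau|$. The function $f_1-f_2-g=f_2^*-f_2$ equals $J$ on $\{0<y<\tau\}$ and $-J$ on $\{\tau<y<0\}$, and vanishes elsewhere. Its $L^1$ norm is at most $C\|\tau\|$ and its $L^2$ norm is at most $C\sqrt h$. This gives the first three inequalities.

Its $k$-th Fourier coefficient is
\[
\int_\Gamma\int_0^{\tau(x)}J(x+y\nu)\,e^{-2\pi ik\cdot(x+y\nu)}\,\mathcal J(x,y)\,dy\,dS(x),
\]
where the Jacobian $\mathcal J$ is smooth and $\mathcal J(x,0)=1$. Freezing the integrand at $y=0$ yields $\widehat{\sigma\,dS}(k)$, with an error of at most $C(1+|k|)\|\tau\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
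Take $R'$ from Lemma \ref{lem:linearize}, and let $\lambda$ be large enough for Proposition \ref{prop:lowpass}. From now on constants may depend on $\lambda$. Assume $\cE_\lambda$, and put $\varepsilon=\|\widehat f_1-\widehat f_2\|_w$.

The second bound in \eqref{B3}, used with $n=\lambda=1$, shows that $\|(I-\Pi_K)f\|\le CK^{-1/2}$ on $\cF_{R,\alpha}$. With \eqref{weights} we get
\[
\|f_1-f_2\|\le\varepsilon+CM^{-1/2}.
\]
The left sides in the theorem are bounded, so there is nothing to prove if $\varepsilon$ exceeds a fixed constant. Taking $n_0$ large, we may thus assume that Lemma \ref{lem:linearize} applies and that $Z\le Z_0$, for a small constant $Z_0$ chosen below.

\textit{Case 1: $Z\le n^{-d-3}$.} By Lemma \ref{lem:linearize} and \eqref{weights},
\[
\|\widehat G\|_w\le\varepsilon+CNM^dZ^2\le\varepsilon+Cn^{d+2}Z^2\le\varepsilon+Cn^{-1}Z .
\]
Since $Z\le A_0$, \eqref{sampled} gives $Z\le A\le C(\varepsilon+e^{-n})$ for large $n$.

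\textit{Case 2: $Z>n^{-d-3}$.} Put $n'=\lceil2\log(1/Z)\rceil$ and $N'=\lambda n'^2$. Let $A_0'$ and $A'$ be the corresponding norms of $G$. We have $e^{-n'}\le Z^2$, and $n'\ge\lambda$ if $Z_0$ is small. Since $n'=O(\log n)$, we also have $N'\le M$ and $n'\le n$ for large $n$. So $w_k=1$ for $|k|\le N'/2$, and Lemma \ref{lem:linearize} gives
\[
\|\Pi_{N'/2}G\|\le\varepsilon+Cn'^{\,d+2}Z^2 .
\]
By \eqref{low}, applied at resolution $n'$,
\[
Z\le A'\le C\varepsilon+Cn'^{\,d+2}Z^2 .
\]
Choose $Z_0$ so that $Cn'^{\,d+2}Z\le\frac12$ whenever $Z\le Z_0$. Then $Z\le A'\le C\varepsilon$.

In both cases, $\|f_1-f_2\|_{L^1}\le CZ$ gives the first estimate. For the second, the Sobolev inequality at scale $1/n$ and \eqref{B2} give, in each chart,
\[
\|\sigma^\flat\|_\infty\le C\sum_{|\beta|\le d}n^{(d-1)/2-|\beta|}\|\partial^\beta\sigma^\flat\|\le Cn^{(d-3)/2}A .
\]
Use this in Case 1, and its version for $n'$ and $A'$ in Case 2.
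\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:recovery}]
We have $\|\widehat{\tilde f}-\widehat f\|_w\le2\|\eta\|_w+e^{-n}$, and $n\ge cm^{1/d}$ by \eqref{count}. Apply Theorem \ref{thm:nonlinear}. The bound for relative errors holds because $\|\widehat f\|_w\le C$ by Theorem \ref{thm:linear}. The bound for absolute errors follows from \eqref{weights} and $m\ge cM^d$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $j=\lceil m^{1/d}\rceil$. There is a trigonometric polynomial $p$, of degree at most $j$ in each variable and with $\|p\|_\infty=1$, that is annihilated by all the functionals. It satisfies $\|p\|_{L^1}\ge(2j+1)^{-d}$. By Bernstein's inequality, $|\partial^\beta p|\le(2\pi j)^{|\beta|}\le e^{2\pi dj}\beta!$. Take $f_1=f_0$ and $f_2=f_0+\frac12e^{-2\pi dj}p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
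Fix a small $\theta>0$ and an integer $b$ with $2b\theta>b_0+3d$. Constants may depend on $D$, $\theta$ and $b$. Put
\[
r=n^{-1+2\theta},\qquad h=r^2 .
\]
Let $\varphi$ be smooth on $\R^d$, positive in $D$, and equal to the signed distance near $\Gamma=\partial D$. Let $F=\chi(2\,\cdot)$. For $x_i\in\Gamma$ define
\[
V_i=\varphi+|x-x_i|^2,\qquad U_i=(\varphi/h)^{2b}F(V_i/h)\one_D,\qquad g_i=(h^2\Delta)^bU_i .
\]
Since $U_i$ vanishes to order $2b$ on $\Gamma$, differentiation produces no surface terms. In $D$,
\begin{equation}\label{needle}
g_i=\sum_{0\le j,l\le2b}a_{jl}(x)\,(\varphi/h)^jF^{(l)}(V_i/h),
\end{equation}
where the $a_{jl}$ are bounded in $C^\infty$ uniformly in $h$ and $x_i$. Thus $g_i$ is supported in $\{0\le\varphi\le h,\ |x-x_i|\le r\}$, and in $D$ we have $|g_i|\le C$ and $|\nabla g_i|\le C/h$. Its boundary value at $x_i$ is $(2b)!$. Hence
\begin{equation}\label{needlenorm}
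\|g_i\|_{L^1}\ge ch^d\ge cn^{-2d}.
\end{equation}

\textit{Step 1: Fourier transform.} Let $\xi\in\R^d$, and let $\xi'$ be its component orthogonal to $\nu(x_i)$. We claim that
\begin{equation}\label{needlehat}
|\widehat g_i(\xi)|\le Cn^{-2b\theta}\qquad\text{if }|\xi|\le n^{-\theta}/h\ \text{ or }\ |\xi'|\ge n^{2\theta}r|\xi| .
\end{equation}
In the first case, use $|\widehat g_i(\xi)|=(2\pi h|\xi|)^{2b}|\widehat U_i(\xi)|$ and $\|U_i\|_{L^1}\le1$.

In the second case we may assume $K:=|\xi|>n^{-\theta}/h$. On the support of $g_i$, in the chart at $x_i$, we have $\partial_z^\beta(\varphi/h)=O(1)$ and $\partial_z^\beta(V_i/h)=O(r^{-|\beta|})$. So \eqref{needle} gives $|\partial_z^\beta g_i^\flat|\le C_\beta r^{-|\beta|}$. Lemma \ref{lem:plate} yields $|\xi'|^{2b}|\widehat g_i(\xi)|\le C\Lambda^{2b}$, where $\Lambda=Kr+r^{-1}\le2n^\theta Kr$. This proves \eqref{needlehat}.

\textit{Step 2: polynomial approximation.} We claim that there is a polynomial $p_i$ of degree at most $n$ with $\|p_i-g_i\|_{L^\infty(D)}=O(n^{-\infty})$.

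By Jackson's theorem, $\varphi$ and the $a_{jl}$ can be approximated on the unit cube to within $O(n^{-\infty})$ by polynomials of degree at most $n^{\theta/2}$. Adding a small constant, we make the approximant of $\varphi$ at least $\varphi$. The resulting approximant of $V_i$ then takes values on $D$ in a fixed interval $[0,C_1]$.

The function $v\mapsto F^{(l)}(v^2/h)$ is even, and its derivatives of order $j$ are $O(r^{-j})$. By Jackson's theorem again, it can be approximated on $[-\sqrt{C_1},\sqrt{C_1}]$ to within $O(n^{-\infty})$ by an even polynomial of degree at most $n^\theta/r=n^{1-\theta}$. This is a polynomial in $v^2$.

Substitute these approximants in \eqref{needle}. The errors are multiplied by at most a fixed power of $1/h$, and the degree is $O(n^{1-\theta/2})$. This proves the claim. In particular, \eqref{needlenorm} and \eqref{needlehat} hold for $p_i\one_D$.

\textit{Step 3: counting.} If $S\subset\{|k|\le n^{-\theta}/h\}$, a single $p_i$ contradicts \eqref{hyp}. Hence $\max_S|k|\ge n^{2-5\theta}$.

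Now assume \eqref{gausslower}. There are a direction $\omega$ and $3r$-separated points $x_i\in\Gamma$, $i\in I$, with
\[
|\nu(x_i)-\omega|\le r,\qquad cr^{\alpha-d+1}\le|I|\le Cr^{1-d}.
\]
The corresponding $g_i$ have disjoint supports. Let $\mathcal C$ be the cone of nonzero $\xi$ whose direction is within $4n^{2\theta}r$ of $\pm\omega$. Off $\mathcal C$, the estimate \eqref{needlehat} applies to every $i\in I$. Averaging over rotations, we find $O$ with
\[
|O^{-1}S\cap\mathcal C|\le C|S|(n^{2\theta}r)^{d-1}.
\]
Suppose that the left side is smaller than $|I|$. Then there is $p=\sum c_ip_i$, with $\max|c_i|=1$, such that $\widehat{p\one_D}$ vanishes on $O^{-1}S\cap\mathcal C$. On the rest of $O^{-1}S$ it is at most $Cn^{d-2b\theta}$ in modulus, while $\|p\|_{L^1(D)}\ge cn^{-2d}$. For large $n$, the polynomial $p\circ O^{-1}$ contradicts \eqref{hyp}. Therefore
\[
|S|\ge c\,n^{-2\theta(d-1)}r^{\alpha-2d+2}=c\,n^{2d-2-\alpha-O(\theta)} .
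\]
Taking $\theta$ small in terms of $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Let $\|p\|_{L^1(OD)}=1$ and $\deg p\le cn$. For small $c$ and large $n$, \eqref{growth} shows that
\[
f_1=2\cdot\one_{OD}\qquad\text{and}\qquad f_2=(2+e^{-n/2}p)\one_{OD}
\]
belong to $\cF_{R,\alpha}$. The hypothesis gives $1\le n^{b_0}\max_S|\widehat{p\one_{OD}}|+n^{b_0}e^{-n/2}$. So \eqref{hyp} holds with $\lfloor cn\rfloor$ in place of $n$ and $b_0+1$ in place of $b_0$. Apply (b) with a smaller $\tau$.
\end{proof}

\subsection{Proof of the Geometric Criteria}

We use the classical sublevel estimate: if $u$ is real and $|u^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|u|\le r\}$ has measure at most $C_j(r/c)^{1/j}$ in that interval.

\begin{proof}[Proof of Proposition \ref{prop:edges}]
Part (i) is clear. In (iii), the Gauss map is a local diffeomorphism of a compact manifold.

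For (ii), the number and the lengths of the components are bounded in terms of $R$. Parametrize a component periodically by arclength, and let $\vartheta$ be the angle of the normal. The function $\vartheta'$ extends holomorphically to a strip of fixed width, with a fixed bound. Its integral over a period is $\pm2\pi$, so $|\vartheta'|\ge c$ somewhere in every period.

It follows that there are $j_0$ and $c'>0$, depending only on $R$, with $\max_{1\le j\le j_0}|\vartheta^{(j)}|\ge c'$ everywhere. Otherwise Montel's theorem would give a limit of translates of such functions $\vartheta'$ that is not identically zero but vanishes to infinite order at a point. Cut the curve into boundedly many arcs, on each of which one of these derivatives is at least $c'/2$ in modulus. The sublevel estimate gives \eqref{gauss} with $\alpha=1/j_0$.

In (iv), the Gauss map has one of the local forms $(u,v)$, $(u,v^2)$ and $(u,v^3+uv)$. The preimage of a disc of radius $r$ confines $u$ to an interval of length $O(r)$. For each $u$, the sublevel estimate confines $v$ to a set of measure $O(r^{1/3})$.

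In (v), the curvature vanishes only at the two poles $x'=0$. Near a pole the surface is a graph whose gradient is $|x'|^{2q-2}x'$ times a smooth, radial, nonvanishing factor. The inverse of this map is H\"older continuous with exponent $1/(2q-1)$, which gives \eqref{gauss}. Taking $\omega$ to be the normal at a pole gives \eqref{gausslower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For analytic edges with Gauss exponent $\alpha>d-2$, nothing is lost in order of magnitude by choosing the frequencies before the edges are known. One reordering of the Fourier basis gives a linear weighted sampling rate on all the domains of a class. It also gives the optimal exponential order, with Lipschitz stability, when the edges are unknown and the jumps are bounded below. For $\alpha<d-2$, not knowing the orientation costs a power of the resolution.

Some limits should be kept in mind. The weighted norm is not bounded uniformly by the $L^2$ norm on all of $L^2$; for general perturbations we have only the mean-square and polynomial bounds in \eqref{weights}. The oversampling factor depends on the class, and we have not tried to make it small. The nonlinear reconstruction is defined by a nonconvex minimization.

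It remains open whether that minimization can be replaced by an efficient algorithm, and how to treat corners, junctions and vanishing jumps. At the threshold $\alpha=d-2$ we have determined the sampling rate only up to a factor $n^{o(1)}$.

\appendix

\section{Technical Lemmas}\label{sec:appendix}

We keep the notation of Section \ref{sec:charts}.

\begin{lemma}\label{lem:bernstein}
For $n\ge\lambda\ge1$, every layered function satisfies \eqref{B1}, \eqref{B2} and \eqref{B3}.
\end{lemma}
\begin{proof}
A polynomial $p$ of degree at most $l$ on $[-1,1]$ satisfies
\begin{equation}\label{legendre}
\|(1-x^2)^{j/2}p^{(j)}\|\le(l+1)^j\|p\|,\qquad\|p\|_\infty\le(l+1)\|p\| .
\end{equation}
Both follow by expanding $p$ in Legendre polynomials $P_i$. Their $j$-th derivatives are orthogonal for the weight $(1-x^2)^j$, with squared norms $\frac{(i+j)!}{(i-j)!}\|P_i\|^2$. Moreover $|P_i|\le1$ and $\|P_i\|^2=2/(2i+1)$.

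Consider one side $\{|z|_\infty\le2\rho,\ 0<\pm y\le2\rho\}$ of a chart. There $g^\flat$ extends holomorphically to a complex neighborhood of fixed size, with bound $CB$. Truncating its tensor Chebyshev series gives a polynomial $p$, of degree at most $Cn$ in each variable, with
\[
|\partial^\beta(g^\flat-p)|\le C_\beta e^{-2n}B\quad\text{for all }\beta .
\]
In particular $\|p\|\le CA$ on this box. Apply \eqref{legendre} in each variable. On the half-size box we obtain
\[
\big\||y|^{j/2}\partial_y^j\partial_z^\beta g^\flat\big\|\le C_{j,\beta}n^{j+|\beta|}A,\qquad\sup_y\|g^\flat(\cdot,y)\|_{L^2_z}\le CnA .
\]
The same argument applies to $\sigma^\flat$. Since $\sqrt N\le n^2\le e^n$, its approximating polynomial has norm at most $CA/\sqrt N$. This proves \eqref{B2}.

We have $\dist(\cdot,\Gamma)\asymp|y|$, and $\partial_x^\beta$ is a combination with bounded coefficients of derivatives in $(z,y)$ of order at most $|\beta|$. Boundedly many half-size charts cover a fixed tube around $\Gamma$. The rest of the torus is covered by boundedly many cubes of fixed size whose doubles avoid $\Gamma$, and the same polynomial argument applies on these. This proves \eqref{B1} and the first bound in \eqref{B3}.

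For the second bound, let $h=c/K$ and $g_0=(1-\chi(\phi/h))g$. The bounds just proved give $\|g-g_0\|\le Cn\sqrt h\,A$ and $\|\nabla g_0\|\le Cnh^{-1/2}A$. Hence
\[
\|(I-\Pi_K)g\|\le\|g-g_0\|+K^{-1}\|\nabla g_0\|\le CnK^{-1/2}A.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:plate}
Let $H$ be a distribution compactly supported in a chart, within $\{|z|\le r\}$, where $r\le\rho$. Let $e$ be a coordinate direction in $z$, let $K\ge1$, and put $\Lambda=Kr+r^{-1}$. For every $j$ there are smooth functions $c_{ab}(z)$, indexed by $a+b\le j$, such that $K^b|c_{ab}|\le C_j\Lambda^{j-a}$ for $|z|\le r$ and
\[
|\xi\cdot e|^j|\widehat H(\xi)|\le C_j\sum_{a+b\le j}K^b|\widehat H_{ab}(\xi)|\quad(|\xi|\le K),\qquad\text{where }H_{ab}^\flat=c_{ab}\,\partial_e^aH^\flat .
\]
\end{lemma}
\begin{proof}
We have $H(z,s)=H^\flat(z,s-\gamma(z))$. The chain rule gives
\[
\partial_e^jH=\sum_{a+b\le j}\partial_s^bH_{ab},
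\]
where $c_{ab}$ is a linear combination of products $\partial_e^{l_1}\gamma\cdots\partial_e^{l_b}\gamma$ with all $l_i\ge1$ and $l_1+\dots+l_b=j-a$. For $|z|\le r$ we have $K|\partial_e\gamma|\le CKr\le C\Lambda$. For $l\ge2$ we have $K|\partial_e^l\gamma|\le C_lK\le C_l\Lambda^l$, because $\Lambda^2\ge K\ge1$. This bounds $K^bc_{ab}$. Taking Fourier transforms of the displayed identity finishes the proof.
\end{proof}

\end{document}
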